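\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\title{On the minimal detection delay of robust stopping times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ee}{{\rm e}}
\newcommand{\TT}{\mathcal{T}}

\begin{document}

\maketitle

\begin{abstract}
The density of independent observations switches from a known $p_0$ to a known $p_1$ at an unknown time $\theta$. Among the stopping times whose false alarm probability is at most $\alpha$ for every $\theta$, one seeks the smallest average delay $\Delta(\theta;\tau)=\EE_\theta(\tau-\theta)_+$. Golubev and Safarian obtained an infinite scale of upper bounds for this problem, involving iterated logarithms of $\theta$. We solve the problem up to a term that vanishes as $\theta\to\infty$. For every $\alpha\in(0,1)$ we construct a stopping time with
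\[
\Delta(\theta;\tau)=\frac{1-\alpha}{\mu}\bigl\{\log\theta+2\log\log\theta+C+1\bigr\}+o(1),
\]
where $\mu$ is the Kullback--Leibler divergence and $C$ is a renewal-theoretic constant. No stopping time lowers this delay by a positive constant for all large $\theta$, and every stopping time attaining it has false alarm probability $\alpha-(1-\alpha+o(1))/\log\theta$. We also expand the delay of our stopping time uniformly in $\alpha$. It lies below each of the Golubev--Safarian bounds by an amount that tends to infinity.
\end{abstract}

\section{Introduction}

Consider independent observations $X_1,X_2,\ldots$, where $X_i$ has density $p_0$ for $i<\theta$ and density $p_1$ for $i\ge\theta$. The two densities are known and define distinct, mutually absolutely continuous laws. Nothing is known about the change-point $\theta\ge1$. We write $\PP_\theta,\EE_\theta$ for the corresponding probability and expectation, and $\theta=\infty$ means that there is no change. Stopping times take values in $\{1,2,\ldots,\infty\}$ and may be randomized: the $\sigma$-field $\mathcal F_n$ is generated by $X_1,\ldots,X_n$ and an independent auxiliary variable.

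Following Golubev and Safarian \cite{GS}, we measure the quality of $\tau$ by
\begin{itemize}
\item its \textit{false alarm probability} $\alpha(\theta;\tau)=\PP_\theta\{\tau<\theta\}$;
\item its \textit{average detection delay} $\Delta(\theta;\tau)=\EE_\theta(\tau-\theta)_+$.
\end{itemize}
Since $\alpha(\theta;\tau)=\PP_\infty\{\tau<\theta\}$, the requirement that $\alpha(\theta;\tau)\le\alpha$ for all $\theta$ defines the class $\TT_\alpha=\{\tau:\PP_\infty\{\tau<\infty\}\le\alpha\}$. The problem posed in \cite{GS} is
\begin{equation}\label{problem}
\Delta(\theta;\tau)\rightarrow\min_{\tau\in\TT_\alpha}.
\end{equation}
The objective in \eqref{problem} is a function of $\theta$, so it is not clear that there is a best answer, even for large $\theta$. The purpose of this paper is to show that there is one and to compute it to within $o(1)$.

Put
\[
Z_i=\log\frac{p_1(X_i)}{p_0(X_i)},\qquad S_{k,n}=\sum_{i=k}^nZ_i,\qquad S_n=S_{1,n},\qquad \mu=\EE_1Z_1>0,
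\]
empty sums being zero. We assume throughout that \textit{under $\PP_1$ the variable $Z_1$ is non-arithmetic and has a finite second moment}. Let $T(b)=\min\{n\ge0:S_n\ge b\}$ and $\chi(b)=S_{T(b)}-b$. By renewal theory \cite{Wo}, under $\PP_1$ the overshoot $\chi(b)$ converges in law as $b\to\infty$ to a variable $\chi$ with a continuous distribution, and $\EE_1\chi(b)\to\EE\chi<\infty$. Lorden's inequality \cite{L70} states that
\begin{equation}\label{lorden}
\sup_{b\ge0}\EE_1\chi(b)\le c_0\stackrel{\rm def}{=}\EE_1Z_1^2/\mu.
\end{equation}

We first recall the two known ways of constructing stopping times in $\TT_\alpha$.

\subsection{A moving threshold approach}

The CUSUM statistic $M_n=\max_{k\le n}S_{k,n}$ and the Shiryaev--Roberts statistic $R_n=\sum_{k\le n}\ee^{S_{k,n}}$ eventually cross any constant level, so the threshold has to grow with $n$. Borovkov \cite{Bo} studied such procedures and their asymptotic optimality as $\theta\to\infty$ for the conditional delay $\EE_\theta(\tau-\theta\,|\,\tau\ge\theta)$; see also the account in \cite{Ta}. Huang and Veeravalli \cite{HV} use logarithmic thresholds to control quantiles of the delay.

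The thresholds of \cite{GS} are built from $\Phi_1(x)=1+\log x$ and $\Phi_{m+1}(x)=1+\log\Phi_m(x)$. For $m\ge1$ and $\epsilon\in(0,1]$ let
\begin{gather*}
b_{m,\epsilon}(n)=-\log\frac{\Phi_m^{-\epsilon}(n)-\Phi_m^{-\epsilon}(n+1)}{\epsilon},\\
\widetilde\tau^\alpha_{m,\epsilon}=\min\bigl\{n:M_n\ge b_{m,\epsilon}(n)+t^\alpha_{m,\epsilon}\bigr\},
\end{gather*}
where the constant $t^\alpha_{m,\epsilon}$ is a quantile chosen so that $\widetilde\tau^\alpha_{m,\epsilon}\in\TT_\alpha$. The main result stated in \cite{GS} is the following.

\begin{thm}[\cite{GS}]\label{thGS}
As $\alpha\to0$ and $\theta\to\infty$, $\Delta(\theta;\widetilde\tau^\alpha_{m,\epsilon})\le B^\alpha_{m,\epsilon}(\theta)+o(1)$, where
\[
B^\alpha_{m,\epsilon}(\theta)=\frac1\mu\biggl\{\log\frac\theta\alpha+\sum_{j=1}^m\log\Phi_j(\theta)+\epsilon\log\Phi_m(\theta)+\log\frac1\epsilon\biggr\}.
\]
\end{thm}

The derivation in \cite{GS} leaves the overshoot out of Wald's identity. We use Theorem \ref{thGS} only as a benchmark, and a bounded correction would not affect the comparison. For large $\theta$ the bound improves each time $m$ is increased.

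\subsection{A weighted likelihood ratio approach}

One can also keep the threshold constant and give the possible change-points positive weights $\pi_k$ with sum one:
\[
\tau^\alpha_\pi=\min\Bigl\{n:\sum_{k\le n}\pi_k\ee^{S_{k,n}}+\sum_{k>n}\pi_k\ge1/\alpha\Bigr\}.
\]
Lemma 1 and inequality (4.15) of Tartakovsky \cite{Ta}, combined with \eqref{lorden}, give the next statement.

\begin{thm}[\cite{Ta}]\label{thTa}
We have $\tau^\alpha_\pi\in\TT_\alpha$ and, for every $\theta$,
\[
\Delta(\theta;\tau^\alpha_\pi)\le\EE_\theta(\tau^\alpha_\pi-\theta\,|\,\tau^\alpha_\pi\ge\theta)\le\frac1\mu\Bigl\{\log\frac1{\alpha\pi_\theta}+c_0\Bigr\}.
\]
\end{thm}

Indeed, the statistic is a $\PP_\infty$-martingale with mean one, and it reaches $1/\alpha$ no later than $S_{\theta,n}$ reaches $\log[1/(\alpha\pi_\theta)]$. The paper \cite{Ta} also proves first-order Bayes optimality and expands the delay for fixed $\theta$ as $\alpha\to0$. Recently Saha and Ramdas \cite{SR} used the weights $\pi_k\propto1/(k\log^2(\ee k))$ for unknown distributions and proved first-order optimality. Their lower bound for a delay $d$ valid up to time $N$ charges $\log(N/d)$ for the unknown change-point, so it does not determine the term of order $\log\log N$.

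Optimality to within $o(1)$ is known under the different constraint $\EE_\infty\tau\ge\gamma$. Set
\begin{equation}\label{defU}
U_\theta=1+R_{\theta-1}+\sum_{n\ge\theta}\ee^{-S_{\theta,n}},\qquad h=\lim_{\theta\to\infty}\EE_\theta\log U_\theta
\end{equation}
(the limit is increasing and finite, see the Appendix), and
\[
\varkappa=\EE\chi,\qquad \zeta=\EE\ee^{-\chi},\qquad C=\varkappa+\log\zeta-h-\mu.
\]
Tartakovsky, Pollak and Polunchenko \cite[Theorem 3.4]{TPP} showed that under this constraint the minimax conditional delay is $(\log\gamma+C)/\mu+o(1)$ as $\gamma\to\infty$. They also explain how to compute $h$.

Thus the results above leave two questions about \eqref{problem} unanswered:
\begin{itemize}
\item which terms after $\log\theta$ are necessary;
\item whether some stopping time is best for large $\theta$, given that any summable weights can be replaced by weights that decay more slowly.
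\end{itemize}

\section{Asymptotically optimal robust stopping times}

Our construction rests on the observation that false alarm probability kept in reserve has a price. The delay $\Delta(\theta;\tau)$ is the conditional delay, which is of order $\log\theta$, multiplied by
\[
F(\theta)=\PP_\infty\{\tau\ge\theta\}=1-\alpha(\theta;\tau).
\]
Heuristically, if $F(\theta)=(1-\alpha)(1+u/\log\theta)$, then false alarms occur near time $\theta$ at the rate $u/(\theta\log^2\theta)$, and the result of \cite{TPP} suggests that
\[
\mu\Delta(\theta;\tau)\approx(1-\alpha)\{\log\theta+2\log\log\theta+C+u-\log u\}.
\]
The minimum is at $u=1$. This leads to the function
\[
D_\alpha(\theta)=\frac{1-\alpha}{\mu}\bigl\{\log\theta+2\log\log\theta+C+1\bigr\}.
\]

To define the stopping time, fix positive numbers $w_k$ such that
\begin{equation}\label{condw}
\sum_{k\ge1}w_k=1,\qquad \frac{w_{k+1}}{w_k}\to1,\qquad w_k\,k\log^2k\to\infty.
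\end{equation}
For $t>0$ put
\[
A_k(t)=\zeta\Bigl(\frac t{w_k}+k\log^2k\Bigr),\qquad G_n(t)=\sum_{k=1}^n\frac{\ee^{S_{k,n}}}{A_k(t)}.
\]
The first term of $A_k$ governs the early false alarms, and the second produces the rate found above. The statistic obeys the recursion $G_n=(G_{n-1}+1/A_n)\ee^{Z_n}$, $G_0=0$. Let
\begin{gather*}
t^\alpha=\sup\Bigl\{t>0:\PP_\infty\bigl\{\sup_nG_n(t)\ge1\bigr\}\ge\alpha\Bigr\},\\
\tau_*^\alpha=\min\{n:G_n(t^\alpha)\ge1\}.
\end{gather*}
If $\sup_nG_n(t^\alpha)$ has a $\PP_\infty$-atom at $1$, one coin tossed at the start decides between ``$\ge1$'' and ``$>1$'', with the probabilities that make $\PP_\infty\{\tau^\alpha_*<\infty\}=\alpha$.

The first theorem gives the delay of $\tau^\alpha_*$ with no restriction on how fast $\alpha$ may decrease.

\begin{thm}\label{thUp}
For every $\alpha\in(0,1)$ the stopping time $\tau_*^\alpha$ is well defined and $\PP_\infty\{\tau_*^\alpha<\infty\}=\alpha$. For any $\alpha_0\in(0,1)$, uniformly in $\alpha\in(0,\alpha_0]$ as $\theta\to\infty$,
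\begin{equation}\label{expansion}
\Delta(\theta;\tau_*^\alpha)=\frac{1-\alpha}{\mu}\Bigl\{\log\Bigl(\frac1{\alpha w_\theta}+\theta\log^2\theta\Bigr)+C+u_\alpha(\theta)\Bigr\}+o(1),
\end{equation}
where
\[
u_\alpha(\theta)=\sum_{k\ge\theta}\frac{\log\theta}{1/(\alpha w_k)+k\log^2k}\le\frac{\log\theta}{\log(\theta-1)}.
\]
In particular, $\Delta(\theta;\tau_*^\alpha)=D_\alpha(\theta)+o(1)$ for every fixed $\alpha$.
\end{thm}

For lower bounds we need a notion of false alarm rate that makes sense for an arbitrary stopping time, however irregular. We use
\[
q(\theta)=\EE_\theta\bigl[1/R_\tau;\ \theta\le\tau<\infty\bigr],
\]
where $\EE[\xi;A]$ stands for $\EE[\xi\mathbf 1(A)]$. This quantity comes from the change of measure of Yakir \cite{Ya} and Siegmund and Yakir \cite{SY}. All our lower bounds follow from the next theorem, which ties $q(\theta)$ to the delay at the single point $\theta$.

\begin{thm}\label{thKey}
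For every stopping time $\tau$ and every $\theta$ with $F(\theta)>0$,
\begin{gather}
\sum_{k\ge\theta}q(k)\le\PP_\infty\{\theta\le\tau<\infty\},\label{keya}\\
q(\theta)\ge F(\theta)\exp\Bigl\{-\mu-\frac{\mu\Delta(\theta;\tau)+h}{F(\theta)}\Bigr\}.\label{keyb}
\end{gather}
Moreover, for every $\delta>0$ there are $r$ and $K_0$, depending only on $\delta,p_0,p_1$, such that for all $K\ge K_0$
\begin{equation}\label{keyc}
\mu\Delta(\theta;\tau)+Kq(\theta)\ge F(\theta)(\log K+C+1)-h\PP_\infty\{\theta-r\le\tau<\theta\}-\delta.
\end{equation}
\end{thm}

We can now state the main result.

\begin{thm}\label{thMain}
Let $\alpha\in(0,1)$. Every $\tau\in\TT_\alpha$ satisfies
\begin{equation}\label{average}
\liminf_{N\to\infty}\frac1{\log\log N}\sum_{\theta=3}^N\frac{\Delta(\theta;\tau)-D_\alpha(\theta)}{\theta\log\theta}\ge0.
\end{equation}
Consequently,
\begin{equation}\label{minimax}
\min_{\tau\in\TT_\alpha}\ \limsup_{\theta\to\infty}\bigl[\Delta(\theta;\tau)-D_\alpha(\theta)\bigr]=0,
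\end{equation}
and $\tau^\alpha_*$ attains the minimum. Every $\tau$ that attains it satisfies
\begin{equation}\label{rigid}
\alpha(\theta;\tau)=\alpha-\frac{1-\alpha+o(1)}{\log\theta},\qquad\theta\to\infty.
\end{equation}
\end{thm}

\noindent\textbf{Remark.} The upper limit in \eqref{minimax} cannot be replaced by a lower limit, since Theorem \ref{thTa} allows one to favor a sparse set of change-points. Inequality \eqref{average} shows that such gains are paid for on average.

\medskip
Next we compare $\tau^\alpha_*$ with the stopping times of \cite{GS}. One choice of $w$ improves on all the bounds of Theorem \ref{thGS} at once, including the regime $\alpha\to0$. The gain also shows in the actual delays.

\begin{thm}\label{thComp}
The weights
\[
w_k=\sum_{m\ge1}2^{-m}\Bigl[\frac1{\Phi_m(k)}-\frac1{\Phi_m(k+1)}\Bigr]
\]
satisfy \eqref{condw}. With these weights, for all $m\ge1$, $\epsilon\in(0,1]$ and $\alpha_0\in(0,1)$,
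\begin{equation}\label{comp1}
\lim_{\theta\to\infty}\ \sup_{0<\alpha\le\alpha_0}\bigl[\Delta(\theta;\tau^\alpha_*)-B^\alpha_{m,\epsilon}(\theta)\bigr]=-\infty.
\end{equation}
If $\alpha$ is fixed and $(m,\epsilon)\ne(1,1)$, then for some $c>0$ and all large $\theta$
\begin{equation}\label{comp2}
\Delta(\theta;\widetilde\tau^\alpha_{m,\epsilon})-\Delta(\theta;\tau^\alpha_*)\ge\frac{c\log\theta}{\Phi_m^\epsilon(\theta)}.
\end{equation}
\end{thm}

So for fixed $\alpha$ and $m\ge2$ the loss of $\widetilde\tau^\alpha_{m,\epsilon}$ is almost of the order of the leading term. The case $m=\epsilon=1$ is excluded from \eqref{comp2} because its threshold grows at the same rate as $\log A_k$.

The last theorem shows that a summable sequence such as $w_\theta$ must appear in any bound that is uniform in $\alpha$. It has the form of Kraft's inequality in coding theory.

\begin{thm}\label{thKraft}
As $\alpha\to0$,
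\begin{equation}\label{kraft}
\sup_{\tau\in\TT_\alpha}\sum_{\theta\ge1}\exp\Bigl\{C-\frac{\mu\Delta(\theta;\tau)}{1-\alpha}\Bigr\}\le(1+o(1))\alpha.
\end{equation}
For any sequence $b(\theta)\ge0$ the following are equivalent:
\begin{itemize}
\item[(i)] $\sum_\theta\ee^{-b(\theta)}<\infty$;
\item[(ii)] there are $c$, $\theta_0$, $\alpha_0>0$ and $\tau^\alpha\in\TT_\alpha$ such that $\mu\Delta(\theta;\tau^\alpha)\le\log(1/\alpha)+b(\theta)+c$ for all $\theta\ge\theta_0$ and $\alpha\le\alpha_0$;
\item[(iii)] for some $\alpha\in(0,1)$ and $\tau\in\TT_\alpha$ one has $\mu\EE_\theta(\tau-\theta\,|\,\tau\ge\theta)\le b(\theta)+O(1)$.
\end{itemize}
\end{thm}

By (ii), the term $\epsilon\log\Phi_m(\theta)$ in Theorem \ref{thGS} cannot be dropped, whatever stopping times are used. By (iii), the conditional delay has no smallest attainable growth rate up to $O(1)$, in contrast with $\Delta(\theta;\tau)$.

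\appendix

\section{Appendix section}

Below $c,c'$ are positive constants that may change from line to line, and $\beta=1-\alpha$. We begin with three elementary facts.

\textit{Change of measure.} Let $a_k>0$ and $H_n=\sum_{k\le n}a_k\ee^{S_{k,n}}$. For $k\le n$ the density of $\PP_k$ with respect to $\PP_\infty$ on $\mathcal F_n$ is $\ee^{S_{k,n}}$. Hence $\PP_\infty\{\tau=n\}=\sum_{k\le n}a_k\EE_k[1/H_n;\tau=n]$, and summing over $n\ge\theta$ we get
\begin{equation}\label{identity}
\PP_\infty\{\theta\le\tau<\infty\}=\sum_{k\ge1}a_k\EE_k\bigl[1/H_\tau;\ \max(k,\theta)\le\tau<\infty\bigr].
\end{equation}

\textit{Wald's identity.} If $\Delta(\theta;\tau)<\infty$, then conditioning on $\mathcal F_{\theta-1}$ gives
\begin{equation}\label{wald}
\EE_\theta[S_{\theta,\tau};\tau\ge\theta]=\mu\bigl[\Delta(\theta;\tau)+F(\theta)\bigr].
\end{equation}

\textit{Localization.} For given $\theta$ put $Y_k=\ee^{S_{k,\theta-1}}$ if $1\le k\le\theta$ and $Y_k=\ee^{-S_{\theta,k-1}}$ if $k>\theta$. Then $\ee^{S_{k,n}}=\ee^{S_{\theta,n}}Y_k$ for $n\ge\max(k,\theta)$, and $U_\theta=\sum_kY_k$. Therefore
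\begin{equation}\label{RU}
R_n\le\ee^{S_{\theta,n}}U_\theta,\qquad n\ge\theta.
\end{equation}
Also $\EE_\theta\sqrt{Y_k}=\rho^{|k-\theta|}$, where $\rho=\int\sqrt{p_0p_1}<1$. Since the square root is subadditive, $\EE_\theta\sqrt{U_\theta}\le2/(1-\rho)$. The $\PP_\theta$-law of $U_\theta$ increases stochastically with $\theta$, because each step adds one term to the sum. Thus $0\le\EE_\theta\log U_\theta\uparrow h<\infty$.

Let $U^r_\theta=\sum_{|k-\theta|\le r}Y_k$. This variable depends only on the $X_i$ with $\theta-r\le i<\theta+r$. So it is independent of $\{\tau\ge\theta-r\}$, and its $\PP_\theta$-law is the same for all $\theta>r$. From
\begin{equation}\label{logsqrt}
|\log x-\log y|\le\sqrt{|x-y|},\qquad x,y\ge1,
\end{equation}
we obtain
\begin{equation}\label{trunc}
0\le\EE_\theta\log(U_\theta/U_\theta^r)\le\varepsilon_r\stackrel{\rm def}{=}2\rho^{r+1}/(1-\rho).
\end{equation}

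\begin{lemma}\label{lemCal}
The number $t^\alpha$ is positive, finite and non-increasing in $\alpha$, and $t^\alpha\to\infty$ as $\alpha\to0$. The coin can be chosen so that $\PP_\infty\{\tau^\alpha_*<\infty\}=\alpha$.
\end{lemma}

\begin{proof}
Under $\PP_\infty$ the process $G_n+\sum_{k>n}1/A_k$ is a positive martingale with mean at most $1/(\zeta t)$, and
$\EE_\infty\sqrt{G_n}\le\sum_{k\le n}A_k^{-1/2}\rho^{n-k+1}\to0$.
Hence $G_n\to0$ a.s., and $G^*(t)=\sup_nG_n(t)$ is attained. For $t<t'$ we have $(t/t')G^*(t)\le G^*(t')\le G^*(t)$, so $G^*$ is continuous and non-increasing.

The probability $\PP_\infty\{G^*(t)\ge1\}$ is at most $1/(\zeta t)$ by the maximal inequality. It is positive because $\PP_\infty\{Z_1>0\}>0$. It tends to $1$ as $t\to0$ because $A_1=\zeta t/w_1$. This proves the claims about $t^\alpha$. Letting $t\downarrow t^\alpha$ and $t\uparrow t^\alpha$, we find
\[
\PP_\infty\{G^*(t^\alpha)>1\}\le\alpha\le\PP_\infty\{G^*(t^\alpha)\ge1\}.
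\]
The outer terms are the probabilities that the two versions of the rule ever stop.
\end{proof}

Fix $t_0>0$. By \eqref{condw}, the ratios $A_{k+1}/A_k$ are bounded away from $0$ and $\infty$ and tend to $1$, uniformly in $t\ge t_0$. Hence there are $c$ and $\rho_1\in(\rho,1)$ such that
\begin{equation}\label{regular}
(A_\theta/A_k)^{1/2}\rho^{|k-\theta|}\le c\rho_1^{|k-\theta|}\qquad\text{for all }k,\theta\ge1,\ t\ge t_0.
\end{equation}
The next lemma is an argument from nonlinear renewal theory (cf.\ \cite{Wo,Ta,TPP}). We prove it because we need uniformity in both $\theta$ and $t$.

\begin{lemma}\label{lemRen}
Let $\tau$ be the first $n$ with $G_n(t)\ge1$, or the first $n$ with $G_n(t)>1$, or a mixture of the two. Put $V=\sum_{k\ge1}(A_\theta/A_k)Y_k$. Uniformly in $\theta\ge1$ and $t\ge t_0$, as $A_\theta(t)\to\infty$,
\begin{gather}
\EE_\theta[1/G_\tau;\tau\ge\theta]=\zeta F(\theta)+o(1),\label{ren1}\\
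\mu\Delta(\theta;\tau)=F(\theta)(\log A_\theta+\varkappa-\mu)-\EE_\theta[\log V;\tau\ge\theta]+o(1).\label{ren2}
\end{gather}
\end{lemma}

\begin{proof}
Take any sequence of pairs $(\theta,t)$ along which $a=\log A_\theta\to\infty$. For $n\ge\theta$ let $V_n=\sum_{k\le n}(A_\theta/A_k)Y_k$. Then $V_n$ is $\mathcal F_n$-measurable, $1\le V_n\uparrow V$, and
\begin{equation}\label{logG}
\log G_n=S_{\theta,n}+\log V_n-a.
\end{equation}
By \eqref{regular} and \eqref{logsqrt}, $\EE_\theta\sqrt V\le c$ and $\EE_\theta\log(V/V_{\theta+r})\le c\rho_1^r$.

On $\{\tau\ge\theta\}$ the rule stops no later than $S_{\theta,n}$ reaches $a+1$. So $\Delta(\theta;\tau)<\infty$, and on this event
\[
0\le\log G_\tau\le1+\chi''+\log V,\qquad 0\le\log(V/V_\tau)\le\log V,
\]
where $\chi''$ has the law of $\chi(a+1)$. The variables $\chi''$ are uniformly integrable, since they converge in law together with their means. So are the variables $\log V$. Thus $\log G_\tau$ and $\log(V/V_\tau)$, restricted to $\{\tau\ge\theta\}$, are uniformly integrable.

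Fix $\eta>0$ and $r\ge1$. Put $s=\theta+r$ and
\[
\sigma=\min\{n\ge s:S_{\theta,n}+\log V_s\ge a-\eta\},\qquad \chi'=S_{\theta,\sigma}+\log V_s-a+\eta.
\]
Given $\mathcal F_s$, the variable $\chi'$ has the law of $\chi(b)$ with $b=a-\eta-\log V_s-S_{\theta,s}$, and $b\to\infty$ in probability. Hence for every bounded Lipschitz function $f$
\[
\EE_\theta[f(\chi');\tau\ge\theta]=F(\theta)\EE f(\chi)+o(1).
\]
Consider the event
\[
\mathcal E=\Bigl\{\max_{\theta\le n\le s}S_{\theta,n}+\log V<a,\quad \log(V/V_s)<\eta,\quad \chi'>\eta\Bigr\}.
\]
By \eqref{logG}, on $\mathcal E$ we have $G_n<1$ for $\theta\le n<\sigma$ and $0<\chi'-\eta\le\log G_\sigma\le\chi'$. So on $\mathcal E\cap\{\tau\ge\theta\}$
\[
\tau=\sigma,\qquad|\log G_\tau-\chi'|\le\eta,\qquad\log(V/V_\tau)<\eta.
\]
Moreover, $\limsup\PP_\theta(\mathcal E^c)\le c\rho_1^r/\eta+\PP\{\chi\le\eta\}$. Letting $r\to\infty$ and then $\eta\to0$, we conclude that
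\begin{gather*}
\EE_\theta[f(\log G_\tau);\tau\ge\theta]=F(\theta)\EE f(\chi)+o(1),\\
\EE_\theta[\log(V/V_\tau);\tau\ge\theta]=o(1).
\end{gather*}
The choice $f(x)=\ee^{-x}$, $x\ge0$, gives \eqref{ren1}. Uniform integrability also allows $f(x)=x$. Then \eqref{ren2} follows from \eqref{logG} at $n=\tau$ and \eqref{wald}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thUp}]
The first assertion is Lemma \ref{lemCal}. Let $\tau=\tau^\alpha_*$ and $t=t^\alpha$, so that $t\ge t_0=t^{\alpha_0}$. In Steps 1--3 all remainders are uniform in $\alpha\le\alpha_0$ as $\theta\to\infty$. Put $g(\theta)=F(\theta)-\beta=\PP_\infty\{\theta\le\tau<\infty\}$ and
\[
\Lambda(\theta)=\sum_{k\ge\theta}\frac\zeta{A_k}\le\min\Bigl\{\frac1t,\frac1{\log(\theta-1)}\Bigr\}.
\]

\textit{Step 1: late false alarms.} Apply \eqref{identity} with $a_k=1/A_k$, and recall that $G_\tau\ge1$. If $k<\theta\le\tau$, then $\ee^{S_{k,\theta-1}}\le A_k$. Markov's inequality for $\ee^{-S_{k,\theta-1}/2}$ therefore gives $\PP_k\{\tau\ge\theta\}\le A_k^{1/2}\rho^{\theta-k}$. By \eqref{regular}, the terms with $k<\theta$ contribute at most
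\[
\sum_{k<\theta}A_k^{-1/2}\rho^{\theta-k}\le cA_\theta^{-1/2}.
\]
The other terms contribute at most $\Lambda(\theta)/\zeta$. So $F(\theta)=\beta+o(1)$. Applying \eqref{ren1} to each $k\ge\theta$, we now obtain
\begin{equation}\label{tail}
g(\theta)=(\beta+o(1))\Lambda(\theta)+O\bigl(A_\theta^{-1/2}\bigr).
\end{equation}

\textit{Step 2: the constant $h$.} By \eqref{logsqrt}, \eqref{regular} and dominated convergence,
\[
\EE_\theta|\log V-\log U_\theta|\le\sum_k|A_\theta/A_k-1|^{1/2}\rho^{|k-\theta|}=o(1).
\]
Thus, for fixed $r$, replacing $V$ by $U^r_\theta$ in $\EE_\theta[\log V;\tau\ge\theta]$ changes it by at most $\varepsilon_r+o(1)$. Replacing next $\{\tau\ge\theta\}$ by $\{\tau\ge\theta-r\}$ changes it by $o(1)$, because $g(\theta-r)=o(1)$ and $\log U^r_\theta$ has a fixed integrable law. By independence the result is $F(\theta-r)\EE_\theta\log U_\theta^r$. Letting $r\to\infty$ and using \eqref{trunc}, we get
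\[
\EE_\theta[\log V;\tau\ge\theta]=\beta h+o(1).
\]

\textit{Step 3: the delay.} Now \eqref{ren2} becomes
\[
\mu\Delta(\theta;\tau)=\beta\{\log(A_\theta/\zeta)+C\}+g(\theta)\log A_\theta+o(1).
\]
For large $\theta$ we have $\theta\le A_\theta\le(1+t)\theta\log^2\theta$. Since $t\le1/\Lambda(\theta)$,
\[
0\le\Lambda(\theta)\log\frac{A_\theta}{\theta}\le\Lambda(\theta)\log\Bigl(1+\frac1{\Lambda(\theta)}\Bigr)+\frac{2\log\log\theta}{\log(\theta-1)}=o(1).
\]
As $\Lambda(\theta)\log\theta$ is bounded, \eqref{tail} yields
\[
\mu\Delta(\theta;\tau)=\beta\{\log(A_\theta/\zeta)+C+\Lambda(\theta)\log\theta\}+o(1).
\]
This is \eqref{expansion} with $t^\alpha$ in place of $1/\alpha$.

\textit{Step 4: replacing $t^\alpha$ by $1/\alpha$.} It suffices to show that
\begin{equation}\label{ratio}
\sup_{k\ge\theta}\bigl|A_k(t^\alpha)/A_k(1/\alpha)-1\bigr|\to0
\end{equation}
along every sequence on which $\theta\to\infty$ and $\alpha$ converges in $[0,\alpha_0]$. If the limit of $\alpha$ is positive, then $t^\alpha$ and $1/\alpha$ are bounded, and \eqref{ratio} follows from the last condition in \eqref{condw}. Suppose that $\alpha\to0$. By \eqref{identity} with $\theta=1$,
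\[
\alpha t^\alpha=\sum_{k\ge1}\frac{t^\alpha}{A_k(t^\alpha)}\,\EE_k[1/G_\tau;\tau\ge k].
\]
The $k$th term is at most $w_k/\zeta$. It tends to $w_k$ by \eqref{ren1}, because $t^\alpha\to\infty$ and $F(k)\to1$. So $\alpha t^\alpha\to1$, which implies \eqref{ratio}.

Finally, for fixed $\alpha$ condition \eqref{condw} gives $1/(\alpha w_\theta)=o(\theta\log^2\theta)$ and $u_\alpha(\theta)\to1$.
\end{proof}

We turn to the lower bounds. Let $\psi(y)=y+\ee^{-y}-1$. Choose $L>0$ with $\psi(-L)\ge c_0$ and put $\bar\psi(y)=\psi(\max\{y,-L\})$. Then $0\le\bar\psi\le\psi$, and $\bar\psi$ is Lipschitz with constant $\ee^L$. With $\psi$ in place of $\bar\psi$, the next lemma is the classical optimality of the one-sided sequential probability ratio test \cite{CRS,L77}. The truncation makes it stable under perturbations that are small in mean.

\begin{lemma}\label{lemTest}
Let $v(x)=\inf_\sigma\EE_1\bar\psi(S_\sigma-x)$, where $\sigma\ge0$ ranges over stopping times with $\EE_1\sigma<\infty$. Then $\liminf_{x\to\infty}v(x)\ge\varkappa+\log\zeta$.
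\end{lemma}

\begin{proof}
Given $\sigma$, let $\sigma'=\sigma$ if $S_\sigma\ge x-L$. Otherwise let $\sigma'$ be the first $n>\sigma$ with $S_n\ge x$. Then $\EE_1\sigma'<\infty$. Since $\psi(y)\le y$ for $y\ge0$, inequality \eqref{lorden} and the choice of $L$ give $\EE_1\psi(S_{\sigma'}-x)\le\EE_1\bar\psi(S_\sigma-x)$. By Wald's identity,
\[
v(x)\ge W(\ee^x)-x-1,\qquad\text{where}\quad W(y)=\inf_\sigma\EE_1\bigl[\mu\sigma+y\ee^{-S_\sigma}\bigr].
\]
The function $W$ is concave, hence continuous on $(0,\infty)$, and $W(y)/y$ is non-increasing. We have $W(y)=y$ for $y\le\mu$. Taking $\sigma=T(\log y)$ shows that $W(y)\le\log y+c_0+1$ for $y\ge1$. So $\{y:W(y)=y\}=(0,y_0]$ for some $y_0\in(0,\infty)$.

When the cost of stopping is nonnegative and tends to infinity, it is optimal to stop as soon as it equals the minimal conditional expected cost \cite[Ch.~4]{CRS}. Here this happens when $y\ee^{-S_n}\le y_0$. For $y=\ee^x$ the optimal time is therefore $T(b)$ with $b=x-\log y_0$, and
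\begin{align*}
W(\ee^x)-x-1&=\EE_1\chi(b)-\log y_0+y_0\EE_1\ee^{-\chi(b)}-1\\
&\to\varkappa-\log y_0+\zeta y_0-1\ \ge\ \varkappa+\log\zeta.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thKey}]
Inequality \eqref{keya} is \eqref{identity} with $a_k=1$ and the terms $k<\theta$ dropped. For the other two we may assume that $\Delta=\Delta(\theta;\tau)<\infty$. Write $F=F(\theta)$. By \eqref{RU},
\begin{equation}\label{qlow}
q(\theta)\ge\EE_\theta\bigl[\exp\{-S_{\theta,\tau}-\log U_\theta\};\tau\ge\theta\bigr].
\end{equation}
Jensen's inequality given $\{\tau\ge\theta\}$, together with \eqref{wald} and $\EE_\theta[\log U_\theta;\tau\ge\theta]\le h$, proves \eqref{keyb}.

From \eqref{wald} and \eqref{qlow} we also get
\begin{equation}\label{split}
\begin{split}
\mu\Delta+Kq(\theta)\ge{}&F(\log K+1-\mu)-\EE_\theta[\log U_\theta;\tau\ge\theta]\\
&+\EE_\theta\bigl[\psi(S_{\theta,\tau}+\log U_\theta-\log K);\tau\ge\theta\bigr].
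\end{split}
\end{equation}
By \eqref{trunc} and independence, the first expectation is at most
\begin{equation}\label{first}
\EE_\theta[\log U^r_\theta;\tau\ge\theta-r]+\varepsilon_r\le hF+h\PP_\infty\{\theta-r\le\tau<\theta\}+\varepsilon_r.
\end{equation}

For the second expectation put $s=\theta+r$, $\tau'=\max(\tau,s)$ and
\[
y_n=S_{\theta,n}+\log U^r_\theta-\log K,\qquad \xi=\max_{\theta\le n\le s}S_{\theta,n}+\log U^r_\theta.
\]
Since $\bar\psi$ is Lipschitz and constant on $(-\infty,-L]$, on $\{\tau\ge\theta\}$ we have
\[
\psi(S_{\theta,\tau}+\log U_\theta-\log K)\ge\bar\psi(y_{\tau'})-\ee^L\log\frac{U_\theta}{U^r_\theta}-\ee^L(\xi+L-\log K)_+.
\]
The variable $y_s$ is $\mathcal F_s$-measurable. Given $\mathcal F_s$, the time $\tau'-s$ is a stopping time with finite mean for $X_{s+1},X_{s+2},\ldots$ Therefore
\[
\EE_\theta[\bar\psi(y_{\tau'})\,|\,\mathcal F_s]\ge v(-y_s),\qquad\text{where}\quad -y_s\ge\log K-\xi.
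\]
For fixed $r$ the variable $\xi$ is integrable and has only finitely many different laws as $\theta$ varies. Since $v\ge0$, Lemma \ref{lemTest} shows that the second expectation in \eqref{split} is at least
\begin{equation}\label{second}
F(\varkappa+\log\zeta)-\ee^L\varepsilon_r-o(1),\qquad K\to\infty,
\end{equation}
uniformly in $\theta$ and $\tau$. Choose $r$ with $(1+\ee^L)\varepsilon_r\le\delta/2$, and then $K_0$ so that the last remainder is at most $\delta/2$ for $K\ge K_0$. Substituting \eqref{first} and \eqref{second} in \eqref{split} gives \eqref{keyc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thMain}]
Fix $\tau\in\TT_\alpha$. Put $Q(\theta)=\sum_{k\ge\theta}q(k)$ and $g(\theta)=F(\theta)-\beta=\alpha-\alpha(\theta;\tau)$. Since $\PP_\infty\{\tau=\infty\}\ge\beta$, inequality \eqref{keya} gives
\begin{equation}\label{gQ}
g(\theta)\ge Q(\theta).
\end{equation}
Fix $\lambda>0$ and apply \eqref{keyc} with $K=\lambda\theta\log^2\theta$. For large $\theta$ we have $\log K+C+1\ge\log\theta$. Also $\PP_\infty\{\theta-r\le\tau<\theta\}\to0$ for each $r$, and $\delta$ is arbitrary. Hence, as $\theta\to\infty$,
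\begin{equation}\label{basic}
\mu[\Delta(\theta;\tau)-D_\alpha(\theta)]\ge\beta\log\lambda+g(\theta)\log\theta-\lambda q(\theta)\theta\log^2\theta-o(1).
\end{equation}

Take $\lambda=1$, divide by $\theta\log\theta$ and sum over $3\le\theta\le N$. The remainders add up to $o(\log\log N)$. By \eqref{gQ},
\[
\sum_{\theta=3}^N\frac{g(\theta)}\theta\ge\sum_{k=3}^Nq(k)\sum_{\theta=3}^k\frac1\theta\ge\sum_{k=3}^Nq(k)\log k-\alpha\log3.
\]
This proves \eqref{average}. Since $\sum_{\theta=3}^N1/(\theta\log\theta)\sim\log\log N$, relation \eqref{minimax} follows from \eqref{average} and Theorem \ref{thUp}.

Now let $\tau$ attain the minimum in \eqref{minimax}, and put
\[
u(\theta)=\frac{Q(\theta)\log\theta}\beta,\qquad\bar u(\theta)=\frac{g(\theta)\log\theta}\beta,\qquad z(\theta)=\frac{q(\theta)\theta\log^2\theta}\beta.
\]
We have $\bar u\ge u\ge0$, and \eqref{rigid} says that $\bar u\to1$. By \eqref{basic}, $\lambda z(\theta)\ge\log\lambda+\bar u(\theta)-o(1)$. From $Q(\theta+1)=Q(\theta)-q(\theta)$ and $\log(\theta+1)\le\log\theta+1/\theta$ we get
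\begin{equation}\label{ode}
[u(\theta+1)-u(\theta)]\,\theta\log\theta\le u(\theta)-z(\theta)\le u(\theta)-\frac{\bar u(\theta)+\log\lambda}\lambda+o(1).
\end{equation}
For $\lambda\ne1$ the right-hand side is at most
\[
\frac{\lambda-1}\lambda\,[u(\theta)-\ell_\lambda]+o(1),\qquad\text{where}\quad \ell_\lambda=\frac{\log\lambda}{\lambda-1}.
\]

Let $\eta>0$, and first take $\lambda>1$. If $u(\theta)\le\ell_\lambda-\eta$ at some sufficiently large $\theta$, then by induction $u(k+1)-u(k)\le-c/(k\log k)$ for all $k\ge\theta$. This contradicts $u\ge0$. So $\liminf u\ge\ell_\lambda$.

Next take $\lambda<1$. For large $\theta$ the increment of $u$ is at most $-c/(\theta\log\theta)$ whenever $u(\theta)\ge\ell_\lambda+\eta$, and it is always at most $c'/(\theta\log\theta)$. Thus $u$ falls below $\ell_\lambda+\eta$ at arbitrarily late times and afterwards exceeds this level by at most $o(1)$. So $\limsup u\le\ell_\lambda$. As $\ell_\lambda\to1$ when $\lambda\to1$, we have proved that $u(\theta)\to1$.

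It remains to rule out $\bar u(\theta_i)\ge1+2\eta$ along a sequence $\theta_i\to\infty$. Let $a=(1+\eta)/(1+2\eta)<1$. Since $g$ is non-increasing, we would have $\bar u\ge1+\eta$ on $[\theta_i^a,\theta_i]$. Summing \eqref{ode} with $\lambda=1$ over this interval would give
\[
u(\theta_i)-u(\lceil\theta_i^a\rceil)\le-\eta\log(1/a)+o(1),
\]
which contradicts $u\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thComp}]
We have $w_k=\sum_m2^{-m}w_{k,m}$, where
\[
w_{k,m}=\int_k^{k+1}f_m(x)\,dx,\qquad f_m(x)=\frac1{x\,\Phi_m(x)\prod_{j\le m}\Phi_j(x)},
\]
and $\sum_kw_{k,m}=1$. Since $-(m+2)/x\le(\log f_m)'(x)\le0$, the ratio $w_{k+1,m}/w_{k,m}$ lies in $[\ee^{-(m+2)/k},1]$, and $w_k\ge c_mf_m(k)$ for every $m$ with some $c_m>0$. The case $m=2$ gives $w_kk\log^2k\to\infty$. The terms with $m>\sqrt k$ contribute at most $2^{1-\sqrt k}=o(w_k)$ to $w_k$, so $w_{k+1}/w_k\to1$. Thus \eqref{condw} holds.

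By \eqref{expansion}, uniformly in $\alpha\le\alpha_0$,
\[
\mu\Delta(\theta;\tau^\alpha_*)\le\max\Bigl\{\log\frac1{\alpha w_\theta},\ \beta\log\theta+2\log\log\theta\Bigr\}+O(1).
\]
Using $w_\theta\ge c_{m+1}f_{m+1}(\theta)$, we find
\begin{align*}
\mu B^\alpha_{m,\epsilon}(\theta)-\log\frac1{\alpha w_\theta}&\ge\epsilon\log\Phi_m(\theta)-2\log\Phi_{m+1}(\theta)-O(1),\\
\mu B^\alpha_{m,\epsilon}(\theta)-\beta\log\theta-2\log\log\theta&\ge\alpha\log\theta-\log(\alpha\log\theta)+\epsilon\log\Phi_m(\theta).
\end{align*}
Since $x-\log x\ge1$, both right-hand sides tend to infinity uniformly in $\alpha$. This proves \eqref{comp1}.

Now fix $\alpha$, let $\tau=\widetilde\tau^\alpha_{m,\epsilon}$, and put
\[
\bar b(x)=\log x+\sum_{j\le m}\log\Phi_j(x)+\epsilon\log\Phi_m(x).
\]
Then $\ee^{-\bar b}=-(\Phi_m^{-\epsilon})'/\epsilon$ and $0\le\bar b'(x)\le(m+2)/x$. So $b_{m,\epsilon}-\bar b$ is bounded, and for $n\ge\theta$
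\begin{gather*}
\bar b(\theta)-c\le b_{m,\epsilon}(n)+t^\alpha_{m,\epsilon}\le\bar b(\theta)+c+c(n-\theta)/\theta,\\
S_{\theta,n}\le M_n\le S_{\theta,n}+\log U_\theta.
\end{gather*}
On $\{\tau\ge\theta\}$ the rule therefore stops no later than the random walk with steps $Z_i-c/\theta$, $i\ge\theta$, reaches $\bar b(\theta)+c$. This walk is independent of $\{\tau\ge\theta\}$. Wald's identity and Lorden's inequality for it give $\mu\Delta(\theta;\tau)\le F(\theta)[\bar b(\theta)+c']$ for large $\theta$. By \eqref{keyb}, $q(\theta)\ge c\,\ee^{-\bar b(\theta)}$. Then \eqref{gQ} gives
\[
F(\theta)\ge\beta+c\,\Phi_m^{-\epsilon}(\theta).
\]
On the other hand, $S_{\theta,\tau}\ge\bar b(\theta)-c-\log U_\theta$ on $\{\tau\ge\theta\}$. By \eqref{wald},
\[
\mu\Delta(\theta;\tau)\ge F(\theta)\bar b(\theta)-c'\ge\beta\log\theta+\frac{c\log\theta}{\Phi_m^\epsilon(\theta)}-c'.
\]
If $(m,\epsilon)\ne(1,1)$, then $\log\log\theta=o(\log\theta/\Phi_m^\epsilon(\theta))$. So \eqref{comp2} follows from Theorem \ref{thUp}.
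\end{proof}

\begin{proof}[Proof of Theorem \ref{thKraft}]
Fix $\delta>0$, and let $\tau\in\TT_\alpha$ and $\Delta(\theta;\tau)<\infty$. By \eqref{keya} and \eqref{keyb}, $0<q(\theta)\le\alpha$. So $K=F(\theta)/q(\theta)\ge\beta/\alpha\ge K_0$ for small $\alpha$. With this $K$, inequality \eqref{keyc} implies
\[
q(\theta)\ge\beta\exp\Bigl\{C-\frac{\mu\Delta(\theta;\tau)+h\alpha+\delta}\beta\Bigr\}.
\]
Since $\sum_\theta q(\theta)\le\alpha$ and $\delta$ is arbitrary, \eqref{kraft} follows.

If (i) holds, Theorem \ref{thTa} with $\pi_k\propto\ee^{-b(k)}$ gives (ii) and (iii). If (ii) holds, keep only the terms $\theta_0\le\theta\le N$ in \eqref{kraft}, divide by $\alpha$ and let $\alpha\to0$. Since $\alpha^{1/\beta}/\alpha\to1$, we get $\sum_{\theta=\theta_0}^N\ee^{-b(\theta)}\le\ee^{c-C}$ for every $N$, which is (i). If (iii) holds, then \eqref{keyb} gives $q(\theta)\ge c\,\ee^{-b(\theta)}$ for large $\theta$, and (i) follows from \eqref{keya}.
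\end{proof}

\end{document}
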